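# The Pointwise Entropy Loss of Weak PINNs: Shock Costs, Biased Minimizers and Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified weak PINNs of Chaumet and Giesselmann penalize a dual norm of the pointwise positive part of one entropy residual. We ask whether this loss, with exact integrals and exact dual norms, can be made small. For one-dimensional scalar laws with $f''>0$, bounded data and a strictly convex entropy with minimum at $c$, we compute the least loss at which the entropy solution can be approached. It vanishes exactly when all shocks travel at the speed $f'(c)$. A shock of any other speed in the domain of determinacy of the initial data bounds the loss away from zero over all networks. For the Burgers equation with quadratic entropy, a moving shock prevents every minimizing sequence from converging to the entropy solution. In the standard moving shock test, a weak solution containing an expansion shock is strictly cheaper than the entropy solution, whatever the weights. In contrast, every BV entropy solution of the one-dimensional Euler equations away from vacuum can be approached with vanishing loss. Using nonnegative test functions in place of the positive part removes the scalar obstruction.

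## 1. Introduction

Physics informed neural networks (PINNs) approximate solutions of differential equations by minimizing a residual [3]. For nonlinear hyperbolic conservation laws the strong residual does not become small at shocks, so weak PINNs (wPINNs) measure residuals in dual norms [2]. Chaumet and Giesselmann [1] proposed a version that needs only one entropy pair $(\eta,q)$ and therefore extends to systems. For a network $v$, it measures

$$v_t+f(v)_x\qquad\text{and}\qquad \big(\eta(v)_t+q(v)_x\big)^{\oplus}$$

in $L^2(0,T;W^{-1,p})$, where $(\cdot)^\oplus$ is the positive part. They motivate this norm by showing that the first residual is small for good approximations of a standing shock. We ask the same question for the second residual. The answer is different, because the positive part is taken before the weak norm can average across the shock layer.

Our first aim is to determine what a shock costs. For scalar laws with $f''>0$, Theorem 1 gives the least limiting entropy loss over all approximations of the entropy solution, or of any weak solution of bounded variation. If $\eta$ has its minimum at $c$, an admissible shock is free precisely when its speed is $f'(c)$. Theorem 2 shows that a shock of another speed, lying in the domain of determinacy of the initial data, makes the infimum of the loss positive. No assumption is made on the size, amplitude or oscillation of the networks.

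Our second aim is to understand what the loss selects. For the Burgers equation with quadratic entropy, a minimizing sequence can converge to the entropy solution only if all shocks stand still (Theorem 3). For the moving shock test of [1] we construct an exact, non-entropic weak solution whose cost is strictly below that of the entropy solution (Theorem 4). In this test the entropy penalty thus favors a solution of the kind it was designed to exclude.

Finally, we turn to systems, where a transition layer can choose its path through state space. Theorem 5 shows that all BV entropy solutions of the Euler equations away from vacuum are free. The same holds for BV entropy solutions of small oscillation of any system for which $D\eta$ and $Dq$ are linearly independent. We also record a small change of the loss that makes all admissible shocks free.

Section 2 reviews related work. Section 3 derives the shock cost and the lower bound, and Section 4 studies minimizers for the Burgers equation. Section 5 treats systems and the changed loss. Two technical lemmas are proved in the appendices.

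## 2. Background on weak PINNs

The original wPINNs [2] test all Kruzhkov inequalities against nonnegative functions and come with error bounds. Cao, Li and Li [7] prove convergence rates for minimizers of another Kruzhkov-type loss when the solution is piecewise smooth. Further weak formulations with entropy terms appear in [8, 9]. Our negative results concern the pointwise positive part used in [1], and we make no claim about these other methods.

The use of one entropy rests on the theorem of Panov [4] and of De Lellis, Otto and Westdickenberg [5]: for a strictly convex flux, a single strictly convex entropy characterizes the entropy solution among bounded weak solutions. Lamy and Otto [6] give a quantitative version for the Burgers equation. These results concern the distributional inequality. They do not say that continuous approximations can satisfy it pointwise.

The closest negative results concern the strong PDE residual. Lower bounds for several families of shock profiles are given in [1], and Otmani et al. [10] compute the $L^1$ and $L^2$ residuals of travelling profiles. Guermond, Marpeau and Popov [11] give an example in which $L^1$ minimization misses the correct solution of the Burgers equation. The dual norms of [1] were introduced to avoid such effects. To our knowledge, it has not been observed that the entropy term brings an obstruction back.

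Our lower bound tests the entropy residual one level of $v$ at a time, using non-convex entropies. This idea comes from the kinetic formulation [13] and from the entropy cost studied by Bellettini, Bertini, Mariani and Novaga [12]. Their cost vanishes on all entropy solutions, whereas the cost found here does not.

## 3. The cost of a shock

### 3.1. Scalar conservation laws

We consider

$$u_t+f(u)_x=0,\qquad u(0,\cdot)=u_0\in L^\infty(\mathbb R).$$

Throughout the scalar case, $f,\eta\in C^2(\mathbb R)$, $f''>0$, $\eta$ is strictly convex with $\eta'(c)=0$, and $q'=f'\eta'$. By *the Burgers equation* we always mean $f(w)=\eta(w)=w^2/2$ and $q(w)=w^3/3$, the choice made in the scalar experiments of [1]. The letter $u$ denotes the entropy solution on the whole line.

We state the next definition for systems, since we need it again in Section 5.

**Definition 1 (BV solution).** Let $\mathcal U\subset\mathbb R^d$ be open and convex, and let $F\in C^1(\mathcal U;\mathbb R^d)$. A *BV solution* is a weak solution $U\in C([0,T];L^1_{\rm loc}(\mathbb R))$ of $U_t+F(U)_x=0$, with values in a compact subset of $\mathcal U$, whose variation in $x$ on each bounded interval is bounded uniformly in $t$. No entropy condition is imposed.

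By Oleinik's estimate [15], $u(\cdot+\tau,\cdot)$ is a BV solution for every $\tau>0$.

We use the following consequences of the BV chain rule and slicing theorems [14, Sections 3.10–3.11]. For almost every $t$, the measure $\partial_xU(t)$ consists of a non-atomic part $\sigma_t$ and of jumps on a countable set $J_t$. Each jump has left and right states $U^-,U^+$ and a speed $s$ with $[F]=s[U]$, where $[A]=A(U^+)-A(U^-)$. The speeds are uniformly bounded. For every $A\in C^1$,

$$
\begin{aligned}
\partial_xA(U)&=\Big(DA(U)\,\sigma_t+\sum_{y\in J_t}[A]\,\delta_y\Big)dt,\\
\partial_tA(U)&=-\Big(DA(U)DF(U)\,\sigma_t+\sum_{y\in J_t}s[A]\,\delta_y\Big)dt .
\end{aligned}\tag{1}
$$

In particular, if $DB=DA\,DF$, then

$$A(U)_t+B(U)_x=\sum_{y\in J_t}\big([B]-s[A]\big)\delta_y\,dt. \tag{2}$$

### 3.2. Loss definition

Let $D=(a,b)$, $Q=(0,T)\times D$ and $1<p<\infty$, with conjugate exponent $p'$. We norm $W^{-1,p}(D)$ by

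$$\|\mu\|_*=\sup\big\{\langle\mu,\xi\rangle:\ \xi\in W_0^{1,p'}(D),\ \|\xi'\|_{L^{p'}}\le1\big\}.$$

We need three properties of this norm on measures.

* **(N1)** $\|\mu\|_*\le\int \operatorname{dist}(x,\partial D)^{1/p}\,d|\mu|$, by Hölder's inequality.
* **(N2)** If $0\le\mu\le\nu$, then $\|\mu\|_*\le\|\nu\|_*$, since $\xi$ may be replaced by $|\xi|$.
* **(N3)** Measures of bounded mass that converge against $C_0(D)$ converge in $\|\cdot\|_*$, since the admissible $\xi$ form a precompact subset of $C_0(D)$.

For a Lipschitz function $v$ on $\overline Q$ put

$$R[v]=v_t+f(v)_x,\qquad r[v]=\eta(v)_t+q(v)_x=\eta'(v)R[v],\qquad e[v]=r[v]^\oplus .$$

Given boundary data $g$, Lipschitz in $t$, and weights $\kappa,\lambda>0$, the loss is

$$\mathcal L=\mathcal L_{\rm PDE}+\kappa\,\mathcal L_{\rm ent}+\lambda(\mathcal L_{\rm ic}+\mathcal L_{\rm bc}),$$

where

$$\mathcal L_{\rm PDE}(v)=\int_0^T\|R[v]\|_*^2\,dt,\qquad \mathcal L_{\rm ent}(v)=\int_0^T\|e[v]\|_*^2\,dt,$$

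$$\mathcal L_{\rm ic}(v)=\|v(0)-u_0\|_{L^2(D)}^2,\qquad \mathcal L_{\rm bc}(v)=\|v-g\|^2_{L^2((0,T)\times\partial D)} .$$

For $\kappa=1$ this is the continuous loss of [1, Section 4], whose experiments use $p=2$. For systems, $v$ and $g$ take values in $\mathcal U$, and $\mathcal L_{\rm PDE}$ is summed over the equations. For later comparison we also define

$$\mathcal L^\sharp_{\rm ent}(v)=\int_0^T\Big(\sup\Big\{\int_D r[v]\,\xi\,dx:\ 0\le\xi\in W_0^{1,p'}(D),\ \|\xi'\|_{L^{p'}}\le1\Big\}\Big)^2dt. \tag{3}$$

All trial functions below are Lipschitz, and $\inf\mathcal L$ refers to this class. It contains all networks with smooth or ReLU activation. The next lemma shows that tanh networks already have the same infimum.

**Lemma 1.** Every Lipschitz $v$ is a uniform limit of tanh networks along which each term of the loss converges to its value at $v$.

*Proof.* Extend $v$ and mollify it. The mollifications converge uniformly, and their gradients converge boundedly almost everywhere. Smooth functions are limits in $C^1(\overline Q)$ of tanh networks [16, Theorem 4.1]. In both steps the residuals converge in $L^2(Q)$, which suffices by (N1). ∎

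The boundary term plays no role in the infimum.

**Lemma 2.** Let $v^\delta=v+(1-\operatorname{dist}(x,\partial D)/\delta)^\oplus(g-v)$, with $g$ taken at the nearer endpoint. Then $v^\delta=g$ on $(0,T)\times\partial D$. As $\delta\to0$, we have $v^\delta\to v$ in $L^1(Q)$, and $\mathcal L_{\rm PDE}$, $\mathcal L_{\rm ent}$, $\mathcal L_{\rm ent}^\sharp$ and $\mathcal L_{\rm ic}$ converge to their values at $v$.

*Proof.* The function changes by a bounded amount, and only within distance $\delta$ of $\partial D$. There the residuals change by at most $C/\delta$. By (N1), this change has norm $O(\delta^{1/p})$, uniformly in $t$. ∎

### 3.3. The shock cost

An example shows the mechanism. For the Burgers shock from $1$ to $0$, let $v=V((x-t/2)/\epsilon)$, with $V$ decreasing from $1$ to $0$ on $[-1,1]$ and constant on either side. Then

$$r[v]=v\,(v-\tfrac12)\,v_x .$$

Its integral in $x$ is $-1/12$, the correct entropy dissipation. However, $r[v]\ge0$ in the part of the layer where $0<v<1/2$, and

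$$\int e[v]\,dx=\int_0^{1/2}w(\tfrac12-w)\,dw=\frac1{48}$$

for every $V$ and $\epsilon$. So $e[v]$ converges to a nonzero point mass, which the dual norm detects. We will show that no approximation does better, whatever its dependence on time.

**Definition 2 (Shock cost).** For a jump from $z^-$ to $z^+$ with speed $s$, let $w_\theta=z^-+\theta(z^+-z^-)$ and

$$\Theta(z^-,z^+)=\int_0^1\Big(\frac{d}{d\theta}(q-s\eta)(w_\theta)\Big)^{\oplus}d\theta .$$

For a BV solution or entropy solution $z$ and an open set $O\subset Q$, put

$$\mathcal C_O(z)=\int_0^T\Big\|\sum_{y\in J_t,\ (t,y)\in O}\Theta(z^-,z^+)\,\delta_y\Big\|_*^2\,dt\in[0,\infty],\qquad \mathcal C=\mathcal C_Q .$$

We say that $u$ has a *moving shock in $O$* if, for a set of times of positive measure, it has a jump in $O$ with $s\ne f'(c)$.

Suppose $z^->z^+$, and let $w_s\in(z^+,z^-)$ satisfy $f'(w_s)=s$. The derivative $(q-s\eta)'=\eta'(f'-s)$ is negative exactly between $c$ and $w_s$. Hence $\Theta=0$ if and only if $w_s=c$. Consequently,

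$$\mathcal C_O(u)>0\iff u\text{ has a moving shock in }O. \tag{4}$$

For the Burgers equation, $\Theta$ is homogeneous of degree three, and

$$\Theta(z^-,z^+)=\frac{|s|^3}{6}\quad\text{if } z^-\ge0\ge z^+,\qquad \Theta(-\delta,\delta)=\frac{2\delta^3}{3}\quad\text{if }\delta>0. \tag{5}$$

**Theorem 1.** Let $z$ be a BV solution of the scalar law, or the entropy solution for some bounded initial datum.

(a) If $v_n\to z$ in measure on an open set $O\subset Q$, then $\liminf_n\mathcal L_{\rm ent}(v_n)\ge\mathcal C_O(z)$.

(b) There are $v_n\to z$ in $L^1(Q)$, with $v_n=g$ on $(0,T)\times\partial D$ and $|v_n|\le\max(\|z\|_\infty,\|g\|_\infty)$, such that

$$\mathcal L_{\rm PDE}(v_n)\to0,\qquad v_n(0)\to z(0)\ \text{in }L^2(D),\qquad \mathcal L_{\rm ent}(v_n)\to\mathcal C(z).$$

The construction in (b) is a mollification. We allow a change of dependent variables, which will matter for systems. Let $K\ge0$ be a smooth kernel of integral one supported in $[-1,1]$, and let $K_\epsilon=\epsilon^{-1}K(\cdot/\epsilon)$.

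**Lemma 3.** Let $U$ be a BV solution. Let $\Phi$ be a $C^1$ diffeomorphism from an open subset of $\mathcal U$, containing the closure of the range of $U$, onto a convex set. Put $V_\epsilon=\Phi^{-1}(K_\epsilon*_x\Phi(U))$. Let $A,B\in C^1(\mathcal U)$ satisfy $DB=DA\,DF$, and for a jump at $y$ put

$$G_y(\theta)=(B-sA)\circ\Phi^{-1}\big((1-\theta)\Phi(U^-)+\theta\,\Phi(U^+)\big).$$

Then $V_\epsilon$ is Lipschitz on $\overline Q$. As $\epsilon\to0$, the function $h_\epsilon=A(V_\epsilon)_t+B(V_\epsilon)_x$ satisfies

$$h_\epsilon\to\sum_{y\in J_t\cap D}\big([B]-s[A]\big)\delta_y,\qquad h_\epsilon^\oplus\to\sum_{y\in J_t\cap D}\Big(\int_0^1(G_y')^\oplus d\theta\Big)\delta_y$$

in $L^2(0,T;W^{-1,p}(D))$.

The proof is in Appendix A.

*Proof of Theorem 1.* (a) We may assume that the lower limit is a finite limit. After passing to a subsequence, $e[v_n]$ converges weakly in the reflexive space $L^2(0,T;W^{-1,p}(D))$ to some $e$. For almost every $t$, the distribution $e(t)$ is nonnegative, hence a Radon measure.

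Let $\psi\in C_c(\mathbb R;[0,1])$, and choose $A,B$ with $A'=\psi\eta'$ and $B'=f'A'$. Then

$$A(v_n)_t+B(v_n)_x=\psi(v_n)\,r[v_n]\le e[v_n].$$

The functions $A$ and $B$ are bounded, so convergence in measure allows us to pass to the limit in distributions on $O$. By (2), for almost every $t$ and every jump with $(t,y)\in O$,

$$e(t)(\{y\})\ge\int_{z^-}^{z^+}\psi(w)\,\eta'(w)\,(f'(w)-s)\,dw .$$

Let $\psi$ run through a countable family that is dense for locally uniform convergence. The supremum of the right-hand side is $\Theta(z^-,z^+)$. Now (N2) and weak lower semicontinuity of the norm give the claim.

(b) Let $z$ be a BV solution and apply Lemma 3 with $\Phi=\mathrm{id}$. The pair $(A,B)=(\mathrm{id},f)$ gives $\mathcal L_{\rm PDE}\to0$, by the Rankine–Hugoniot condition. The pair $(\eta,q)$ gives $\mathcal L_{\rm ent}\to\mathcal C(z)$. Lemma 2 and a diagonal sequence supply the boundary values. Both operations take convex combinations, which gives the bound on $|v_n|$.

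If $z$ is an entropy solution with bounded data, apply this to $z(\cdot+\tau,\cdot)$. Its cost is the integral defining $\mathcal C(z)$, taken over $(\tau,T+\tau)$. The integrand is nonnegative and bounded near $t=T$, so this cost tends to $\mathcal C(z)$ as $\tau\to0$. Since $z$ is continuous in time with values in $L^1_{\rm loc}$, another diagonal sequence completes the proof. ∎

### 3.4. A lower bound for all networks

Theorem 1 leaves open whether a function far from $u$ could have a small loss. To exclude this, let $[\underline k,\overline k]$ be the smallest interval containing $c$ and the essential range of $u_0$. We call

$$\Omega=\{(t,x)\in Q:\ a+f'(\overline k)\,t<x<b+f'(\underline k)\,t\}$$

the *domain of determinacy*.

**Theorem 2.** Let $u_0\in L^\infty(\mathbb R)$ and $\kappa,\lambda>0$.

(a) If $\mathcal L(v_n)\to0$, then $v_n\to u$ in measure on $\Omega$.

(b) If $u$ has a moving shock in $\Omega$, then $\inf\mathcal L>0$.

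(c) If $u$ has no moving shock in $Q$, then $\inf\mathcal L=0$.

*Proof.* Part (b) follows from (a), Theorem 1(a) and (4). Part (c) follows from Theorem 1(b) and (4). The difficulty in (a) is that $v_n$ need not be bounded, so we first show that it can be truncated.

By Lemma 1 we may take $v_n$ smooth. Write $R_n=R[v_n]$ and $e_n=e[v_n]$. Since $e_n\ge0$, testing with a fixed cutoff shows that $e_n\to0$ in $L^1$ on compact subsets of $[0,T]\times D$.

Every point of $\Omega$ lies in the interior of a trapezoid

$$\Delta=\{0\le t\le t_1,\ \ y_-+f'(k_+)t\le x\le y_++f'(k_-)t\}\subset[0,T)\times D$$

with $k_-<\underline k$, $k_+>\overline k$ and a top side of positive length. It suffices to prove convergence on $\Delta$.

*Step 1: A line that large values do not reach.* Choose $\delta>0$ with $k_+-\delta>\overline k$. Replace the left side of $\Delta$ by $x=y_--\delta+f'(k_+-\delta)t$, and call the enlarged trapezoid $\Delta'$. For small $\delta$ it still lies in $[0,T)\times D$. For

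$$(y,w)\in\Pi=(y_--\delta,y_-)\times(k_+-\delta,k_+),$$

the segment $\{(t,y+f'(w)t):0\le t\le t_1\}$ lies in $\Delta'$, to the left of $\Delta$. Call it a *barrier* if $v_n<w$ along it.

If the segment is not a barrier, there are two cases. In the first, $v_n(0,y)\ge w$. The measure of such pairs $(y,w)$ tends to zero, because $v_n(0)\to u_0$ in $L^2(D)$ and $u_0\le\overline k$.

In the second case there is a first positive time at which $v_n=w$ on the segment. At that point the derivative of $v_n$ along the segment is nonnegative and equals $R_n$. Thus $(y,w)\in\Gamma(Z)$, where

$$\Gamma(t,x)=\big(x-tf'(v_n),\,v_n\big),\qquad Z=\{(t,x)\in\Delta':\ v_n\ge k_+-\delta,\ R_n\ge0\}.$$

A direct computation gives $\det D\Gamma=-R_n$. By the area formula,

$$|\Gamma(Z)|\le\int_ZR_n\le\frac{1}{\eta'(k_+-\delta)}\int_{\Delta'}e_n\to0 .$$

Since $|\Pi|=\delta^2$, a barrier exists for all large $n$.

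*Step 2: Truncation.* Let $\Delta_n\supset\Delta$ be the part of $\Delta'$ to the right of a barrier. Put

$$A_n=(v_n-k_+)^\oplus,\qquad B_n=\mathbf 1_{\{v_n>k_+\}}\big(f(v_n)-f(k_+)\big),$$

so that $h_n:=\partial_tA_n+\partial_xB_n=\mathbf 1_{\{v_n>k_+\}}R_n$. Both $A_n$ and $B_n$ vanish on the barrier. The outward flux through the top is $A_n\ge0$. Through the right side it is $B_n-f'(k_-)A_n$, which is nonnegative by convexity. The divergence theorem gives $\int_{\Delta_n}h_n\ge-\int_DA_n(0,x)\,dx$. Therefore

$$\int_\Delta|h_n|\le\int_{\Delta_n}\big(2h_n^\oplus-h_n\big)\le\frac{2}{\eta'(k_+)}\int_{\Delta'}e_n+\int_DA_n(0,x)\,dx\to0 .$$

Apply the same argument to $-v_n(t,-x)$, with flux $f(-\cdot)$ and entropy $\eta(-\cdot)$. It gives $\mathbf 1_{\{v_n<k_-\}}R_n\to0$ in $L^1(\Delta)$. Let $\tilde v_n$ be $v_n$ truncated to $[k_-,k_+]$, and let $\tilde R_n=R[\tilde v_n]$. We have shown that $\tilde R_n-R_n\to0$ in $L^1(\Delta)$. Hence $\iint\tilde R_n\varphi\to0$ for every $\varphi\in C^1(\overline Q)$ supported in $\Delta$, including those that do not vanish at $t=0$.

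*Step 3: Identification of the limit.* Almost everywhere,

$$\operatorname{sign}(\tilde v_n-k)\,\tilde R_n\le\frac{2e_n}{|\eta'(k)|}-\operatorname{sign}(k-c)\,\tilde R_n\qquad(k\ne c).$$

For $k>c$ this follows by writing the left side as $2\cdot\mathbf 1_{\{\tilde v_n>k\}}\tilde R_n-\tilde R_n$, and the case $k<c$ is symmetric. Let $\nu$ be the Young measure of a subsequence of $\tilde v_n$, and write $\mathcal F(w,k)=\operatorname{sign}(w-k)(f(w)-f(k))$. For $\varphi\ge0$ as in Step 2 we obtain

$$\iint\langle\nu,|w-k|\rangle\varphi_t+\langle\nu,\mathcal F(w,k)\rangle\varphi_x\,dx\,dt+\int|u_0-k|\,\varphi(0,x)\,dx\ge0 .$$

By continuity this also holds for $k=c$.

DiPerna's averaged contraction principle [17] states that a bounded Young measure satisfying these inequalities and an entropy solution $u$ obey

$$\partial_t\langle\nu,|w-u|\rangle+\partial_x\langle\nu,\mathcal F(w,u)\rangle\le0 .$$

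The principle is local, so it applies in the interior of $\Delta$. The initial term above, with $u_0$ approximated by step functions, shows that $\langle\nu_{t,\cdot},|w-u_0|\rangle\to0$ in $L^1_{\rm loc}$ as $t\to0$, outside a null set of times. Moreover,

$$f'(k_-)|w-u|\le\mathcal F(w,u)\le f'(k_+)|w-u|,$$

so nothing enters through the sides of $\Delta$. It follows that $\nu=\delta_u$, and hence $\tilde v_n\to u$ in $L^1(\Delta)$. Since $u$ takes values in $[\underline k,\overline k]\subset(k_-,k_+)$, we conclude that $v_n\to u$ in measure on $\Delta$. ∎

**Remark 1.** Parts (a) and (b) do not use $\mathcal L_{\rm bc}$, so they also hold for the weak boundary loss of [1]. Of the entropy term they use only that $e_n\to0$ in $L^1$ away from $\partial D$. Measuring $e[v]$ in an $L^r$ norm therefore does not help. Changing $\eta$ can move the free speed $f'(c)$, but cannot make two different speeds free.

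**Remark 2.** In (a), $\Omega$ cannot be replaced by $Q$. Take the Burgers standing shock $u_0=-\operatorname{sign}x$ on $D=(-1,1)$, with $T=1/2$ and the matching boundary data. Let $z$ be the entropy solution obtained by changing $u_0$ to $1/2$ for $x<-1$. A rarefaction then enters $D$, and $\mathcal C(z)=0$. Theorem 1(b) gives a sequence with the original boundary values and vanishing loss that converges to $z\neq u$.

## 4. Minimizers for the Burgers equation

A positive infimum would do little harm if minimizers still converged to the entropy solution. For the Burgers equation they do not.

### 4.1. General initial data

**Theorem 3.** Consider the Burgers equation with $u_0\in L^\infty(\mathbb R)$ and any $\kappa,\lambda>0$. There is a minimizing sequence of $\mathcal L$ converging to $u$ in measure on $Q$ if and only if $u$ has no moving shock in $Q$.

*Proof.* If there is no moving shock, Theorem 1(b) provides the sequence. Otherwise $\mathcal C(u)>0$, and every sequence converging to $u$ satisfies $\liminf\mathcal L\ge\kappa\,\mathcal C(u)$. It remains to show that $\inf\mathcal L<\kappa\,\mathcal C(u)$, and we may assume $\mathcal C(u)<\infty$.

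For $0<\theta<1$, the function $u^\theta(t,x)=\theta u(\theta t,x)$ is the entropy solution with datum $\theta u_0$. Homogeneity of $\Theta$ and a change of the time variable give $\mathcal C(u^\theta)\le\theta^5\mathcal C(u)$. By Theorem 1(b),

$$\inf\mathcal L\le\kappa\,\theta^5\mathcal C(u)+\lambda(1-\theta)^2\|u_0\|^2_{L^2(D)} .$$

The right-hand side is below $\kappa\,\mathcal C(u)$ for $\theta$ close to $1$. ∎

### 4.2. Moving shock

The competitor just used gives up some accuracy in the initial data. One might hope to remove the bias by weighting the equation and the data heavily. This fails for the moving shock test of [1], which is

$$D=(-1,1),\quad T=\tfrac12,\quad u_0=\mathbf 1_{\{x<0\}},\quad g(t,-1)=1,\quad g(t,1)=0. \tag{6}$$

Here $u=\mathbf 1_{\{x<t/2\}}$. The shock lies in $\Omega$, so $\inf\mathcal L>0$.

**Theorem 4.** Consider the Burgers equation with the data (6) and any $1<p<\infty$.

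(a) There is a BV solution $z$ with $z(0)=u_0$, $|z|\le1$ and $z=u$ near $\partial D$, which contains an expansion shock and satisfies $\mathcal C(z)<\mathcal C(u)$.

(b) There are $\epsilon_0>0$ and $\Lambda>1$, depending only on $p$, such that for all $\kappa,\lambda>0$,

$$\|v-u\|_{L^1(Q)}<\epsilon_0\quad\Longrightarrow\quad\mathcal L(v)\ge\Lambda\inf\mathcal L .$$

(c) Fix $\lambda$, let $\kappa_n\to0$, and write $\mathcal L_n$ for the corresponding losses. Suppose that $|v_n|\le1$ and $\mathcal L_n(v_n)\le(1+o(1))\inf_{|v|\le1}\mathcal L_n(v)$. Then $(v_n)$ is precompact in $L^1(Q)$. Every limit point is a weak solution with datum $u_0$ that violates the entropy inequality for $(\eta,q)$ in $Q$.

Part (c) needs a standard compactness statement, proved in Appendix B. Let $\Omega_M=\{(t,x)\in Q:\ a+Mt<x<b-Mt\}$.

**Lemma 4.** For the Burgers equation, let $M\ge\|u_0\|_\infty$, $|v_n|\le M$ and $\mathcal L_{\rm PDE}(v_n)+\mathcal L_{\rm ic}(v_n)\to0$. Assume that $\mathcal L_{\rm ent}(v_n)$ is bounded or that $\mathcal L_{\rm ent}^\sharp(v_n)\to0$. Then $(v_n)$ is precompact in $L^1(Q)$, and every limit point $\bar v$ is a weak solution in $Q$ with datum $u_0$. If $\eta(\bar v)_t+q(\bar v)_x\le0$ in $Q$, then $\bar v=u$ in $\Omega_M$.

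*Proof of Theorem 4.* (a) We create a small wave ahead of the shock, placed so that it slows the shock just before the final time. For small $\delta>0$ put $t_1=(1-\delta)/2$, $x_0=(1-\delta^2)/4$ and

$$X(t)=\frac t2-\frac\delta2\,(t-t_1)^\oplus .$$

Let $z=1$ for $x<X(t)$. For $x>X(t)$ let

$$z(t,x)=\begin{cases}-\delta&\text{for } x_0-\delta t/2<x<x_0,\\ \ \ \delta&\text{for } x_0<x<x_0+\delta t/2,\\ \ \ 0&\text{otherwise.}\end{cases}$$

The small jumps $0\to-\delta$, $-\delta\to\delta$ and $\delta\to0$ have their Rankine–Hugoniot speeds $-\delta/2$, $0$ and $\delta/2$. The middle one is an expansion shock. The large shock meets the first small one at time $t_1$. It continues as a jump $1\to-\delta$ with speed $(1-\delta)/2$ and reaches $x_0$ exactly at time $T$. Thus $z$ is a BV solution with the required data.

The supremum defining $N(x):=\|\delta_x\|_*$ is attained by a tent function, which gives

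$$N(x)=\big((1+x)^{1-p'}+(1-x)^{1-p'}\big)^{-1/p'} .$$

This function is smooth and positive on $D$. By (5), each small jump has $\Theta=O(\delta^3)$. The large shock has $\Theta=1/48$ before $t_1$ and $\Theta=(1-\delta)^3/48$ afterwards. The interval $(t_1,T)$ has length $\delta/2$, and on it $X(t)=t/2+O(\delta^2)$. Hence

$$
\begin{aligned}
\mathcal C(z)-\mathcal C(u)&=\frac1{48^2}\int_{t_1}^T\Big((1-\delta)^6N(X(t))^2-N(t/2)^2\Big)dt+O(\delta^3)\\
&=-\frac{N(1/4)^2}{768}\,\delta^2+O(\delta^3).
\end{aligned}
$$

Fix $\delta$ so small that this is negative.

(b) Choose $\Lambda>1$ with $\Lambda\,\mathcal C(z)<\mathcal C(u)$. By Theorem 1(a) there is $\epsilon_0>0$ such that $\|v-u\|_{L^1(Q)}<\epsilon_0$ implies $\mathcal L_{\rm ent}(v)\ge\Lambda\,\mathcal C(z)$. Neither constant involves the weights. By Theorem 1(b), $\inf\mathcal L\le\kappa\,\mathcal C(z)$, and the claim follows.

(c) Theorem 1(b) gives $\inf_{|v|\le1}\mathcal L_n\le\kappa_n\mathcal C(z)$. Hence $\mathcal L_{\rm PDE}(v_n)+\mathcal L_{\rm ic}(v_n)\to0$ and $\limsup\mathcal L_{\rm ent}(v_n)\le\mathcal C(z)$, so Lemma 4 applies. A limit point satisfying the entropy inequality would equal $u$ on $\Omega_1$, which contains the whole shock. Along the corresponding subsequence, Theorem 1(a) would give $\liminf\mathcal L_{\rm ent}(v_n)\ge\mathcal C(u)>\mathcal C(z)$. This is a contradiction. ∎

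## 5. Extensions

### 5.1. Systems and the compressible Euler equations

A continuous scalar function must pass through every state between $z^-$ and $z^+$, including those where $q-s\eta$ increases. For a system, we can look for a path along which $q-s\eta$ is monotone.

For the Euler equations of an ideal gas, write $U=(\rho,m,E)$ and $P=(\gamma-1)(E-m^2/(2\rho))$, with $\gamma>1$. The state space is $\mathcal U=\{\rho>0,\ P>0\}$. The entropy pair used in [1] is

$$(\eta,q)=(\rho S,\,mS),\qquad S=\ln(\rho^\gamma/P).$$

**Theorem 5.** Let $(\eta,q)$ be a $C^1$ entropy pair, and let $U$ be a BV solution with $\eta(U)_t+q(U)_x\le0$. Assume one of the following.

(a) The system is the Euler system with the pair above.

(b) $D\eta(\bar U)$ and $Dq(\bar U)$ are linearly independent at some state $\bar U$, and $U$ takes values in a sufficiently small neighborhood of $\bar U$.

Then there are $V_n\to U$ in $L^1(Q)$ with $\mathcal L(V_n)\to0$, where the initial datum in the loss is $U(0)$.

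*Proof.* Apply Lemma 3 to each component of $(U,F(U))$ and to $(\eta,q)$, and then apply Lemma 2. It suffices to find $\Phi$ for which the functions $G_y$ belonging to $(\eta,q)$ are nonincreasing. By (2), for almost every $t$ all jumps satisfy $G_y(1)-G_y(0)=[q]-s[\eta]\le0$. So it is enough to make each $G_y$ monotone.

(a) Take $\Phi(U)=(\rho,m,\rho S)$, a diffeomorphism of $\mathcal U$ onto $(0,\infty)\times\mathbb R^2$. Along the segment from $\Phi(U^-)$ to $\Phi(U^+)$, the mass flux $j=m-s\rho$ is affine. It has equal end values by the Rankine–Hugoniot condition, so it is constant. Thus $G_y=jS$. Finally, $S=(\rho S)/\rho$ is a quotient of affine functions of $\theta$ with positive denominator, and is therefore monotone.

(b) Complete $(\eta,q)$ to a coordinate system $\Phi$ near $\bar U$, and restrict $\Phi$ to the preimage of a small ball. Then every $G_y$ is affine. ∎

There is no restriction on the shock strength in (a).

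**Remark 3.** Since $Dq=D\eta\,DF$, the independence in (b) fails only if $D\eta(\bar U)$ is zero or a left eigenvector of $DF(\bar U)$. Adding a linear function to $\eta$ does not change the entropy inequality for weak solutions. It achieves independence unless $DF(\bar U)$ is a multiple of the identity, as it always is for a scalar law.

### 5.2. A consistent entropy loss

The functional (3) imposes the sign on the test function, as is done for the Kruzhkov entropies in [2]. Cancellation inside a shock layer is then allowed. Let $\mathcal L^\sharp$ be the loss with $\mathcal L_{\rm ent}$ replaced by $\mathcal L^\sharp_{\rm ent}$.

**Proposition 1.** (a) The scalar entropy solution $u$, and any BV solution of a system satisfying the entropy inequality, is an $L^1(Q)$ limit of functions with $\mathcal L^\sharp\to0$.

(b) For the Burgers equation and $M\ge\max(\|u_0\|_\infty,\|g\|_\infty)$, every minimizing sequence of $\mathcal L^\sharp$ in the class $|v|\le M$ converges to $u$ in $L^1(\Omega_M)$.

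*Proof.* (a) By Lemma 3 with $\Phi=\mathrm{id}$, the residual $r[V_\epsilon]$ converges in $L^2(0,T;W^{-1,p})$ to a nonpositive measure. The supremum in (3) is $1$-Lipschitz with respect to $\|\cdot\|_*$ and vanishes on nonpositive measures. So $\mathcal L^\sharp_{\rm ent}(V_\epsilon)\to0$. The other terms and the time shift are handled as in Theorem 1(b).

(b) The sequence in (a) satisfies $|v|\le M$, so the infimum is zero. Lemma 4 applies to any minimizing sequence. Its limit points satisfy the entropy inequality because $\mathcal L^\sharp_{\rm ent}\to0$. ∎

The concave maximization by which [1] computes dual norms remains available. At fixed $t$, optimizing over multiples of $\xi$ shows that

$$\sup_{0\le\xi\in W_0^{1,p'}(D)}\ \int_Dr[v]\,\xi-\frac1{p'}|\xi'|^{p'}\,dx$$

equals $1/p$ times the $p$-th power of the supremum in (3). In an implementation, one removes the positive part and makes the output of the test network nonnegative.

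## 6. Discussion

One entropy inequality identifies the entropy solution of a convex scalar law, but its pointwise form is too restrictive for continuous approximations. The exact price is the increase of $q-s\eta$ across each shock layer.

The experiments of [1] largely avoid this effect. In the standing shock, rarefaction and sine wave tests all shocks are at rest, so the infimum of the loss is zero by Theorem 2(c). It is also zero for Sod's shock tube, by Theorem 5. It is positive for the moving shock test and for the test with weak boundary data.

For the data (6) and $p=2$, the cost is

$$\mathcal C(u)=\frac1{48^2}\int_0^{1/2}\frac{1-t^2/4}{2}\,dt=\frac{47}{442368}\approx1.06\cdot10^{-4}.$$

This is small, and we do not claim that it explains the errors reported in [1]. However, it grows quickly with the amplitude. If the data are multiplied by $A$ and $T$ is divided by $A$, the cost becomes $A^5\mathcal C(u)$, while the zero function has loss $\lambda(A^2+A/2)$. For $\kappa=\lambda=1$ and $A\ge22$, the zero function therefore has a smaller loss than every sufficiently accurate approximation of the solution.

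Our results concern the continuous loss. They do not describe a fixed set of collocation points, which may miss a thin layer, or the course of a particular training run. The lower bound in Theorem 2(b) comes from compactness and is not explicit. Finally, the change (3) removes the cost of admissible shocks, but Lemma 2 still applies to it. Enforcing inflow data for networks of unrestricted size needs a further modification.

## Appendix A. Mollification of BV solutions

We prove Lemma 3. Put $W=\Phi(U)$, $W_\epsilon=K_\epsilon*_xW$, $\alpha=D(A\circ\Phi^{-1})$ and $\beta=D(B\circ\Phi^{-1})$. The values of $W_\epsilon$ lie in a fixed compact convex subset of the image of $\Phi$. By (1), both derivatives of $W_\epsilon$ are $O(1/\epsilon)$ on $Q$, so $V_\epsilon$ is Lipschitz.

For almost every $t$, which we now suppress, (1) gives

$$h_\epsilon(x)=\int K_\epsilon(x-y)\,M_\epsilon(x,y)\,d\sigma_t(y)+\sum_{y\in J_t}K_\epsilon(x-y)\,(\beta-s\alpha)(W_\epsilon(x))\,[W],$$

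where

$$M_\epsilon(x,y)=\beta(W_\epsilon(x))\,D\Phi(U(y))-\alpha(W_\epsilon(x))\,D\Phi(U(y))\,DF(U(y)).$$

In particular, $\|h_\epsilon\|_{L^1(D)}$ is bounded uniformly in $t$ and $\epsilon\le1$.

If $U$ is continuous at $y$, then $M_\epsilon(x,y)\to(DB-DA\,DF)(U(y))=0$ uniformly for $|x-y|\le\epsilon$. This covers $|\sigma_t|$-almost every $y$. By dominated convergence, the integral term tends to zero in $L^1(D)$.

Let $H(\zeta)=\int_{-\infty}^\zeta K$. At a jump, $W_\epsilon(y+\epsilon\zeta)\to W^-+H(\zeta)[W]$. The corresponding summand therefore differs by $o(1)$ in $L^1$ from

$$K_\epsilon(x-y)\,G_y'\big(H((x-y)/\epsilon)\big).$$

This function concentrates at $y$. Its integral is $[B]-s[A]$, and the integral of its positive part is $\int_0^1(G_y')^\oplus d\theta$.

Each summand has $L^1$ norm at most $C|U^+-U^-|$. Up to an arbitrarily small error, uniform in $\epsilon$, we may thus keep finitely many jumps. Their summands have disjoint supports for small $\epsilon$, so positive parts can be taken term by term. This proves both limits against $C_0(D)$ for almost every $t$. Property (N3) and dominated convergence in $t$ finish the proof. ∎

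## Appendix B. Compactness for the Burgers equation

We prove Lemma 4 by Tartar's method [18]. Let $Y=L^2(0,T;W_0^{1,p'}(D))$ and $r_n=r[v_n]$. In both cases of the lemma,

$$r_n\le b_n+\omega_n,\qquad b_n\ge0\text{ bounded in }Y^*,\qquad\omega_n\to0\text{ in }Y^*. \tag{7}$$

In the first case take $b_n=e[v_n]$ and $\omega_n=0$. In the second take $b_n=0$. Indeed, by the Hahn–Banach theorem, the distance from $r_n$ to the nonpositive cone of $Y^*$ is

$$\sup\{\langle r_n,\varphi\rangle:\varphi\ge0,\ \|\varphi\|_Y\le1\}\le\mathcal L^\sharp_{\rm ent}(v_n)^{1/2}.$$

Since $|v_n|\le M$, testing with cutoffs shows that the nonnegative measures $b_n$ and $b_n+\omega_n-r_n$ have locally bounded mass. Both $\omega_n$ and $R[v_n]$ tend to zero in $W^{-1,\min(p,2)}(Q)$, and both $r_n$ and $R[v_n]$ are bounded in $W^{-1,\infty}(Q)$. By Murat's lemma and interpolation [15, 18], $r_n$ and $R[v_n]$ are precompact in $H^{-1}_{\rm loc}(Q)$.

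For any Young measure $\nu$ of the sequence, the div–curl lemma now gives, almost everywhere,

$$0=\iint\Big[\frac{(w-k)(w^3-k^3)}3-\frac{(w^2-k^2)^2}4\Big]d\nu(w)\,d\nu(k)=\frac1{12}\iint(w-k)^4\,d\nu(w)\,d\nu(k).$$

So $\nu$ is a Dirac mass, and the sequence is precompact in $L^1(Q)$. Every limit point $\bar v$ is a weak solution with datum $u_0$.

Test (7) with $\mathbf 1_{(0,t)}\,\xi(x)$, where $0\le\xi\in C_c^1(D)$. In the limit, for almost every $t$,

$$\int_D\bar v(t)^2\,\xi\,dx\le\int_Du_0^2\,\xi\,dx+C_\xi\sqrt t .$$

Together with $\bar v(t)\rightharpoonup u_0$, this shows that the initial datum is attained strongly in $L^2_{\rm loc}(D)$.

By [5], a bounded weak solution of the Burgers equation on an open set that satisfies the quadratic entropy inequality is a Kruzhkov solution there. If $\bar v$ satisfies this inequality, Kruzhkov's local $L^1$ estimate [15], with speed bound $M$, gives $\bar v=u$ in $\Omega_M$. ∎
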